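# A rank argument for the selective pivot, with application to cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markovic, Xia and Taylor (2017) showed that their selective pivot is asymptotically Unif(0,1) given an affine selection event, provided the target statistic and the vector driving the selection obey a joint central limit theorem. We give a short, complete proof by symmetry. The $k$-th moment of the pivot is the probability that the observed statistic is more extreme than $k$ draws from a rejection sampler. In the limit these $k+1$ values are i.i.d., so the probability tends to $1/(k+1)$. The argument needs no continuity of the pivot, no probability integral transform and no limit theorem for the post-selection law of the data. It also covers cross-validated Lasso, randomized selection and estimated covariances. We state the nondegeneracy condition that the original theorem leaves implicit and show that it is necessary.

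## 1. Introduction

When the same data choose a model and then test its parameters, classical $p$-values are no longer calibrated. *Selective inference* restores calibration by conditioning on the choice (Fithian et al., 2014; Lee et al., 2016). Markovic, Xia and Taylor (2017), henceforth MXT, treat cross-validation, AIC and other procedures through one result, their Theorem 1: a central limit theorem before selection makes a certain Gaussian pivot asymptotically uniform after selection. In this paper we give a simpler proof of that theorem. The existing proof has three ingredients, which we recall first.

1. **Exact uniformity for Gaussian data:** The pivot is a conditional distribution function evaluated at the data, so the probability integral transform applies. Lee et al. (2016) prove this for a scalar target. MXT use the vector version without proof.

2. **Convergence of the post-selection law:** The law of the data, conditioned on a moving polyhedron, is shown to converge to a truncated Gaussian law. This step takes up most of MXT's written proof.

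3. **Continuity of the pivot:** This lets the continuous mapping theorem join the first two steps. The pivot is a ratio of Gaussian integrals whose denominator can vanish. MXT assert continuity on the closed selection region. That can fail on the boundary (Section 2.2), so a complete version of their proof must restrict the claim to the interior and prove it there.

Related results also compare the pivot with its Gaussian counterpart. Tibshirani et al. (2018) use continuous mapping for a scalar target, and McCloskey (2020) works with explicit scalar truncation limits. For randomized selection, Tian and Taylor (2018) and Markovic and Taylor (2016) bound derivatives of the pivot; see Bakshi et al. (2026) for a recent Gaussian comparison. Several of these works obtain uniformity, rates or rare selection events, which are outside MXT's theorem and outside this paper.

We replace all three ingredients by one observation: each of $k+1$ i.i.d. values without ties is equally likely to be the largest. The only limit we take is that of the indicator of an event decided by finitely many strict inequalities.

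The devices we use are known.

(a) Ranking an observation among simulated copies is the Monte Carlo test of Dwass (1957) and Barnard (1963). Fithian et al. (2014, Section 5.2) combine it with rejection sampling (von Neumann, 1951) to get selective tests in exact parametric models.

(b) Carrying a symmetry of the limit law back to the data, using an almost sure representation and the absence of ties, is the method of Canay et al. (2017) for randomization tests. It is the closest precedent for our argument.

(c) Bücher and Kojadinovic (2019) turn conditional limit statements for the bootstrap into unconditional statements about replicates.

Our contribution is to combine these devices to compute the moments of the selective pivot. We are not aware of an earlier proof of the theorem along these lines.

### 1.1. Outline

Section 2 states the theorem and explains the idea. Section 3 applies it to cross-validated Lasso, and Section 4 treats randomization and estimated covariances. Appendix A contains the proofs, starting with the complete proof of the main theorem.

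## 2. Framework for affine selection

We use the setting of MXT, dropping their tildes and showing the dependence on $n$. All dimensions are fixed, and inequalities between vectors are coordinatewise. The setting has three components.

- The *target statistic* $T_n$ estimates the parameter of interest $\theta$.

  **Example:** $T_n$ is the suitably scaled least squares estimator on a selected set of predictors.

- The *selection event* is affine in a data vector $D_n$:
$$
\mathcal S_n=\{AD_n\le a_n\},\qquad a_n\to a. \tag{1}
$$
The matrix $A$ is fixed and, without loss of generality, has no zero row. We allow $a_n$ to depend on the data, in which case it converges in probability to the constant $a$.

  **Example:** $D_n$ is a vector of model quality values, and $\mathcal S_n$ says which coordinate is smallest.

- The *pre-selection limit* is Gaussian:
$$
\begin{pmatrix}T_n\\ D_n\end{pmatrix}\overset{d}{\to}\begin{pmatrix}T_\infty\\ D_\infty\end{pmatrix}\sim\mathcal N\left(\begin{pmatrix}\theta\\ \mu_D\end{pmatrix},\begin{pmatrix}\Sigma_T&\Sigma_{T,D}\\ \Sigma_{D,T}&\Sigma_D\end{pmatrix}\right). \tag{2}
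$$
As in MXT, $\Sigma_T$ is invertible. The joint covariance and $\Sigma_D$ may be singular.

We set $a_\infty=a$, so that $\mathcal S_n$ and the definitions below also make sense for $n=\infty$.

### 2.1. Selective pivot

Let $\Gamma=\Sigma_{D,T}\Sigma_T^{-1}$ and $N_n=D_n-\Gamma T_n$. The vectors $N_\infty$ and $T_\infty$ are jointly Gaussian and uncorrelated, hence independent. MXT's pivot holds the nuisance statistic at its observed value $N_n$ and redraws the target:
$$
\mathcal P_n=\mathbb P_{Z}\Big\{\|Z-\theta\|_2\le\|T_n-\theta\|_2\ \Big|\ A(\Gamma Z+N_n)\le a_n\Big\}. \tag{3}
$$
The probability is over $Z\sim\mathcal N(\theta,\Sigma_T)$, with the data fixed. We put $\mathcal P_n=0$ if the conditioning event has probability zero.

MXT's proof passes to the limit in the probability of the selection polyhedron and divides by that limit. It thus takes for granted that the polyhedron has positive Gaussian mass, none of it on the boundary:
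$$
\mathbb P\{AD_\infty<a\}=\mathbb P\{AD_\infty\le a\}>0. \tag{4}
$$
This holds, for instance, when $\Sigma_D$ is invertible and the polyhedron has an interior point.

**Theorem 1 (Asymptotic uniformity after selection; MXT, Theorem 1).** *Under (1), (2) and (4), the conditional law of $\mathcal P_n$ given $\mathcal S_n$ converges weakly to* Unif(0,1).

The proof is in Appendix A. The next proposition, which that proof does not use, shows that writing out (4) loses nothing.

**Proposition 2 (Role of nondegeneracy).**

*(a) Fix $A$, $a$ and the limit law in (2), with $\{d:Ad\le a\}$ nonempty. If (4) fails, then the conclusion of Theorem 1 fails for some sequence satisfying (1), (2) and $\mathbb P(\mathcal S_n)>0$.*

*(b) For an individual sequence, (4) can be replaced in Theorem 1 by $\mathbb P(\mathcal S_n)\to\mathbb P(\mathcal S_\infty)>0$.*

**Remarks**

– The condition in (b) is the form of nondegeneracy that MXT record in the proof of their Lemma 1.

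– The convention following (3) is immaterial. Theorem 1 gives $\mathbb P(\mathcal P_n=0\mid\mathcal S_n)\to0$, so any other convention has the same limit.

### 2.2. Moments of the pivot as rank probabilities

To see why we avoid studying the pivot as a function, take $D=(T,V)$ with $T,V$ independent standard normals, and select on $0\le T\le V$. Condition (4) holds. For every $v>0$ the pivot equals $0$ at $(T,V)=(0,v)$ and $1$ at $(v,v)$, so it has no continuous extension to the corner $(0,0)$.

Suppose instead that we evaluate (3) by simulation. We draw copies of $Z$, discard those that violate the constraints, and compare the rest with $T_n$. Each accepted draw is at least as close to $\theta$ as $T_n$ with probability $\mathcal P_n$. Therefore
$$
\mathbb E\big[\mathcal P_n^k\mid\mathcal S_n\big]=\mathbb P\big\{T_n\text{ is the farthest from }\theta\text{ among itself and }k\text{ accepted draws}\mid\mathcal S_n\big\}.
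$$
The event $\mathcal S_n$ says exactly that $T_n$ passes the same acceptance test. In the limit, $T_n$ is just one more accepted draw, and the right side becomes $1/(k+1)$, the $k$-th moment of Unif(0,1).

## 3. Inference after Lasso with a cross-validated penalty

Let $Err_R\in\mathbb R^L$ be MXT's randomized cross-validation curve over a grid $\lambda_1,\dots,\lambda_L$. It is minimized at index $r$ when $B_r\,Err_R\le0$, where $B_r$ has rows $(e_r-e_l)^\top$, $l\ne r$. At penalty $\lambda_r$, the event that Lasso returns a given active set and signs has the form $A'D_n'\le a_n'$ (Lee et al., 2016). Here $D_n'$ collects the least squares coefficients of the active predictors and the inner products of the inactive predictors with the residual.

**Corollary 1 (Cross-validated Lasso; MXT, Theorem 4).** *Put*
$$
D_n=\begin{pmatrix}D_n'\\ Err_R\end{pmatrix},\qquad A=\begin{pmatrix}A'&0\\0&B_r\end{pmatrix},\qquad a_n=\begin{pmatrix}a_n'\\0\end{pmatrix}.
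$$
*Assume that $a_n\to a$ in probability and that (2) and (4) hold. Given the chosen penalty, active set and signs, $\mathcal P_n$ is asymptotically* Unif(0,1).

**Proof.** The conditioning event is $\{AD_n\le a_n\}$, so Theorem 1 applies. ∎

**Remark.** Joint asymptotic normality is a hypothesis here, as it is in MXT's Theorem 4. Its verification for particular procedures is a separate part of their paper, which we do not revisit.

## 4. Inference after randomized selection with estimated covariances

Let $\omega$ be independent of the data, with a fixed known law. For a fixed matrix $B$, consider the selection event
$$
\mathcal S_n^R=\{AD_n+B\omega\le a_n\},
$$
where $a_n\to a$ in probability and $A$ may now have zero rows. Let $\widehat\Sigma_T$ (positive definite) and $\widehat\Sigma_{D,T}$ be functions of the data that are consistent for $\Sigma_T$ and $\Sigma_{D,T}$ before selection. Put $\widehat\Gamma=\widehat\Sigma_{D,T}\widehat\Sigma_T^{-1}$ and $\widehat N_n=D_n-\widehat\Gamma T_n$. The randomized pivot is
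$$
\mathcal P_n^R=\mathbb P_{Z,\omega'}\Big\{\|Z-\theta\|_2\le\|T_n-\theta\|_2\ \Big|\ A(\widehat\Gamma Z+\widehat N_n)+B\omega'\le a_n\Big\}.
$$
Here $Z\sim\mathcal N(\theta,\widehat\Sigma_T)$, $\omega'$ is an independent copy of $\omega$, and the convention following (3) applies.

**Theorem 3 (Randomized pivot with estimated covariances).** *Assume (2), and assume (4) with $AD_\infty+B\omega$ in place of $AD_\infty$, where $\omega$ is independent of $D_\infty$. Then the conditional law of $\mathcal P_n^R$ given $\mathcal S_n^R$ converges weakly to* Unif(0,1).

The proof is in Appendix A. With known covariances this is MXT's Theorem 7, whose proof they omit. With $B=0$ it is the plug-in version of Theorem 1.

## 5. Conclusion

The selective pivot is asymptotically uniform because, in the limit, the selected statistic is exchangeable with the output of a rejection sampler. This gives all the moments of the pivot at once, for a target of any fixed dimension, with or without randomization. Like MXT's theorem, the argument gives no rate and does not cover selection events of vanishing probability.

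## Appendix A. Proofs

We use two textbook facts.

- *Skorokhod representation* (Billingsley, 1999, Theorem 6.7). Random vectors that converge in distribution have copies, on one probability space, that converge almost surely.

- *Rejection sampling.* If $Z_1,Z_2,\dots$ are i.i.d. with law $\gamma$ and $\gamma(K)>0$, the terms that fall in $K$ form an infinite i.i.d. sequence with law $\gamma(\cdot\mid K)$. Indeed, summing over the geometric waiting times shows that the first $k$ of them lie in $C_1,\dots,C_k$ with probability $\prod_j\gamma(C_j\cap K)/\gamma(K)$.

**Proof of Theorem 1.** Since $a$ is constant, $(T_n,D_n,a_n)$ converges in distribution to $(T_\infty,D_\infty,a)$, and we may assume that it converges almost surely. Let $Z_1,Z_2,\dots$ be i.i.d. $\mathcal N(\theta,\Sigma_T)$, independent of all these vectors. For $n\le\infty$, consider the list
$$
T_n,\ Z_1,\ Z_2,\ \dots
$$
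and call an entry $t$ *accepted* if $A(\Gamma t+N_n)\le a_n$. Thus $T_n$ is accepted exactly on $\mathcal S_n$. For $k\ge0$, let $W_{n,k}$ be the event that $T_n$ and at least $k$ of the $Z_i$ are accepted, and none of the first $k$ accepted $Z_i$ is farther from $\theta$ than $T_n$. In particular $W_{n,0}=\mathcal S_n$.

1. *Moments.* Given the data, the accepted $Z_i$ are i.i.d. from the conditional law in (3). If the conditioning event there is null, then almost surely none is accepted, and $\mathcal P_n=0$. In both cases, with $0^0=1$,
$$
\mathbb P(W_{n,k})=\mathbb E\big[\mathcal P_n^k\,1_{\mathcal S_n}\big].
$$

2. *Symmetry.* For $n=\infty$, the whole list is i.i.d. and independent of $N_\infty$. Its distances from $\theta$ are almost surely distinct, because spheres are null sets. Condition on $N_\infty$ and on the acceptance of $T_\infty$; values of $N_\infty$ with zero acceptance probability contribute nothing. The accepted entries, $T_\infty$ included, then form an infinite i.i.d. sequence. Each of the first $k+1$ is equally likely to be the farthest, so
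$$
\mathbb P(W_{\infty,k})=\frac{\mathbb P(\mathcal S_\infty)}{k+1}.
$$

3. *Limit.* For each entry $t$ of the list at $n=\infty$, the vector $\Gamma t+N_\infty$ has the law of $D_\infty$. By (4), almost surely it either satisfies every constraint strictly or violates one. Hence, almost surely, finitely many strict inequalities decide whether $W_{\infty,k}$ occurs. Off $\mathcal S_\infty$, one violated constraint decides it. On $\mathcal S_\infty$, the acceptance tests and distance comparisons up to the $k$-th accepted $Z_i$ do. Since $(T_n,N_n,a_n)\to(T_\infty,N_\infty,a)$, the same strict inequalities hold for all large $n$. Thus $1_{W_{n,k}}\to1_{W_{\infty,k}}$ almost surely.

By bounded convergence and $\mathbb P(\mathcal S_\infty)>0$,
$$
\mathbb E\big[\mathcal P_n^k\mid\mathcal S_n\big]=\frac{\mathbb P(W_{n,k})}{\mathbb P(W_{n,0})}\longrightarrow\frac1{k+1}=\int_0^1u^k\,du
$$
for every $k\ge0$. The pivot takes values in $[0,1]$ and polynomials are dense in $C[0,1]$, so the theorem follows. ∎

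**Proof of Proposition 2.** Call a constraint $\alpha^\top d\le c$ of the system $Ad\le a$ *degenerate* if $\alpha^\top D_\infty=c$ almost surely. A Gaussian variable with an atom is constant, so every other constraint holds with equality with probability zero.

(a) Take $a_n=a$. Suppose first that $\mathbb P(\mathcal S_\infty)=0$, and fix $d_0$ with $Ad_0\le a$. Let $(T_n,D_n)$ equal $(\theta,d_0)$ with probability $1/n$, and otherwise draw it from the limit law. Then (2) holds, but $\mathcal P_n$ is constant given $\mathcal S_n$.

Suppose next that $\mathbb P(\mathcal S_\infty)>0$. Since (4) fails, some constraint $\alpha^\top d\le c$ is degenerate. Choose $I=[0,\tfrac12]$ or $I=[\tfrac12,1]$ so that $G=\mathcal S_\infty\cap\{\mathcal P_\infty\in I\}$ has positive probability, and set
$$
T_n=T_\infty,\qquad D_n=D_\infty+n^{-1}\alpha\,1\{\mathcal P_\infty\notin I\}.
$$
Then (2) holds and $\mathcal S_n=G$ up to a null set. On $G$ we have $\mathcal P_n=\mathcal P_\infty\in I$, which rules out a uniform limit.

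(b) Delete the degenerate constraints, and let $\mathcal S_n'\supseteq\mathcal S_n$ and $\mathcal P_n'$ be the resulting event and pivot. Since $\mathcal S_\infty'=\mathcal S_\infty$ almost surely, the reduced system satisfies (4), and Theorem 1 applies to it. Step 3 above with $k=0$ gives $\mathbb P(\mathcal S_n')\to\mathbb P(\mathcal S_\infty)$. Hence $\mathbb P(\mathcal S_n\mid\mathcal S_n')\to1$, and $\mathcal P_n'$ is asymptotically uniform given $\mathcal S_n$ as well.

A deleted row $\alpha^\top$ has $\alpha^\top\Sigma_{D,T}=0$, so $\alpha^\top(\Gamma z+N_n)=\alpha^\top D_n$ for every $z$. On $\mathcal S_n$ it therefore places no restriction on $Z$ in (3), and $\mathcal P_n=\mathcal P_n'$ there. ∎

**Proof of Theorem 3.** Include $\widehat\Sigma_T$ and $\widehat\Sigma_{D,T}$, whose limits are constant, in the almost surely convergent representation. At $n=\infty$ give them their true values. Independently, take standard Gaussian vectors $\xi_1,\xi_2,\dots$ and copies $\omega_0,\omega_1,\dots$ of $\omega$, with $\omega_0$ serving as the observed randomization. Use the list
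$$
(T_n,\omega_0),\quad(\theta+\widehat\Sigma_T^{1/2}\xi_1,\omega_1),\quad(\theta+\widehat\Sigma_T^{1/2}\xi_2,\omega_2),\quad\dots
$$
Accept $(t,w)$ if $A(\widehat\Gamma t+\widehat N_n)+Bw\le a_n$, measure its distance by $\|t-\theta\|_2$, and define $W_{n,k}$ as before.

The first entry is accepted exactly on $\mathcal S_n^R$. Given the data and $\omega_0$, the later entries are i.i.d. copies of $(Z,\omega')$, which gives Step 1 for $\mathcal P_n^R$. At $n=\infty$ the list is i.i.d., independent of $N_\infty$, and has distinct distances, which gives Step 2. Each entry converges almost surely, and for each limiting entry $A(\Gamma t+N_\infty)+Bw$ has the law of $AD_\infty+B\omega$, which gives Step 3. Therefore $\mathbb E[(\mathcal P_n^R)^k\mid\mathcal S_n^R]\to1/(k+1)$ for every $k$, and the conclusion follows as in Theorem 1. ∎
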